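# Spacings of generalized quantile processes and the repulsion of minimum volumes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V_{n,k}$ be the smallest volume of a set in a class $\mathbb C$ that contains $k$ of $n$ i.i.d. points in $\mathbb R^d$. We study the probability that $V_{n,k+j}-V_{n,k}\le x/n$ when first $n\to\infty$ with $k/n\to\alpha\in(0,1)$, and then $x\to0$. For ordinary quantiles this probability has order $x^j$. We treat finite-dimensional, piecewise smooth classes, assuming that the population minimum volume set is unique and that the density is continuous and positive near its boundary. For balls the order is $x^{2j}$ in every dimension, up to a logarithmic factor. It is $x^{2dj}$ for axis-parallel boxes and $x^{j+(j+1-d)_+}$ for axis-parallel cubes. For ellipses the exponent is $3j+O(\sqrt j)$. The exponents arise from a covering problem of Gale for the vectors that describe how the boundary moves with the parameter. The main tool is a bound, free of logarithms, on the measure of the set of almost optimal parameters.

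*Keywords:* Generalized quantile process; Minimum volume set; Spacings; Level repulsion; Gale's lemma; Mecke formula

## 1. Introduction

This paper asks whether the spacings of a generalized quantile process are asymptotically exponential, as those of the ordinary quantile process are. For balls, boxes and ellipsoids they are not. Consecutive minimum volumes repel each other, with a strength determined by the geometry of the class.

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with distribution $F$ and Lebesgue density $f$, and let $F_n$ be the empirical distribution. For a class $\mathbb C$ of sets and a real function $\lambda$ on $\mathbb C$, Einmahl and Mason (1992) introduced

$$V_n(\alpha)=\inf\{\lambda(C):C\in\mathbb C,\ F_n(C)\ge\alpha\}.\tag{1.1}$$

If $\lambda=\mathrm{Leb}$, the minimizers are the minimum volume sets (MV-sets). Write $V_{n,k}=V_n(k/n)$. For a fixed $j\ge1$ and a sequence $k=k_n$ with $k/n\to\alpha\in(0,1)$, put

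$$\Delta_{n,j}=n(V_{n,k+j}-V_{n,k}),\qquad \underline p_j(x)=\liminf_{n}P(\Delta_{n,j}\le x),\qquad \overline p_j(x)=\limsup_{n}P(\Delta_{n,j}\le x).\tag{1.2}$$

We say that the *exponent* is $\rho$ if $cx^\rho\le\underline p_j(x)\le\overline p_j(x)\le Cx^\rho$ for $0<x\le1$ and positive constants $c,C$.

For half-lines, $V_{n,k}$ is an order statistic and $\Delta_{n,j}$ has a gamma limit, so the exponent is $j$ (Pyke, 1965; Nagaraja et al., 2015). For the classes below we obtain the following exponents, provided that the population MV-set is unique and $f$ is continuous and positive near its boundary.

| Class | Exponent |
|---|---|
| Axis-parallel cubes | $j+(j+1-d)_+$ |
| Balls | $2j$ (up to a logarithmic factor if $d\ge2$) |
| Homothets of a simplex | $(d+1)j$ |
| Axis-parallel boxes | $2dj$ |
| Ellipses | between $3j-O(1)$ and $3j+O(\sqrt j)$ |

The mechanism can be seen for discs. If $V_{n,k+1}-V_{n,k}$ is small, no single observation can be dropped from the optimal disc so as to shrink it appreciably. Generically this needs five observations close to the circle, two more than determine it. In dimension $d$ it needs $d+3$ instead of $d+1$, so the exponent is again two.

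Earlier work concerns coarser scales. Grübel (1988), for intervals, and Einmahl and Mason (1992), for general classes, obtained a Brownian bridge limit that does not depend on $\mathbb C$. Polonik (1997) proved Bahadur–Kiefer approximations, which in regular finite-dimensional cases describe $V_n$ up to $O_P(n^{-2/3+\varepsilon})$. Cube root limits for the optimal sets are due to Kim and Pollard (1990), Davies (1992) and Berthet and Einmahl (2022). Deheuvels et al. (1988) studied the almost sure size of minimal multivariate $k_n$-spacings. None of these results resolves the scale $1/n$ of (1.2), and we know of no published result that does so for the classes in the table.

The difficulty is that the optimal set is selected from about $n^{2q/3}$ essentially different candidates, where $q$ is the number of shape parameters. Its boundary is therefore far from a typical location in the sample. Section 2 gives the assumptions and the estimate that controls this selection. Section 3 contains the general results on small spacings, and Section 4 applies them to standard classes. Extensions and open problems are discussed in Section 5. All proofs are in Section 6.

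## 2. Almost optimal sets

We consider classes of the form

$$C(\theta,s)=\{y:g(y,\theta)\le s\},\qquad \lambda(C(\theta,s))=s,$$

where $\theta$ ranges over an open subset of $\mathbb R^q$, $q\ge1$, and $g$ is continuous. For example, the homothets of a convex body $K$ with gauge $\|\cdot\|_K$ correspond to $g(y,\theta)=\mathrm{Leb}(K)\|y-\theta\|_K^d$. Our assumptions are as follows.

**(B1)** $\mathbb C$ is a Glivenko–Cantelli class for $F$.

**(B2)** There is a pair $(\theta_0,s_0)$ with $F(C(\theta_0,s_0))=\alpha$ and the following property. For each $\varepsilon>0$ there is $\delta>0$ such that $s\le s_0+\delta$ and $F(C(\theta,s))\ge\alpha-\delta$ imply $|\theta-\theta_0|+|s-s_0|\le\varepsilon$. The sets with parameters near $(\theta_0,s_0)$ lie in a common bounded set.

**(B3)** $f$ is continuous and positive near $\Sigma=\{y:g(y,\theta_0)=s_0\}$. Near each point of $\Sigma\times\{\theta_0\}$, $g$ is the maximum of finitely many $C^1$ functions with non-vanishing $y$-gradients. For $\mathcal H^{d-1}$-almost every $y\in\Sigma$, one function suffices. Such $y$ are called *regular*.

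The *contact vector* at a regular point is $u(y)=\nabla_\theta g(y,\theta_0)$. Let $\nu$ be the image under $u$ of the finite measure $f|\nabla_yg|^{-1}d\mathcal H^{d-1}$ on $\Sigma$. Its support $\mathcal U\subset\mathbb R^q$ is compact.

**(B4)** The origin is an interior point of the convex hull of $\mathcal U$.

We do not assume that the level sets of $f$ belong to $\mathbb C$.

Let $\Theta$ be a closed ball centred at $\theta_0$ and $I$ a closed interval centred at $s_0$. Put

$$N(\theta,s)=nF_n(C(\theta,s)),\qquad M(s)=\max_{\theta\in\Theta}N(\theta,s).$$

Call $(\theta,s)\in\Theta\times I$ *$r$-good* if $N(\theta,s)\ge k-r$ and $M(s)\le k+r$.

**Theorem 2.1.** *Suppose that* (B1)–(B4) *hold and that $\Theta$ and $I$ are small enough. There is a constant $C$ such that for all positive integers $n,k,r$,*

$$E\,\mathrm{Leb}\{(\theta,s)\in\Theta\times I:(\theta,s)\text{ is }r\text{-good}\}\le C\,(r^2/n)^{q+1}.\tag{2.1}$$

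Thus, for fixed $r$, the almost optimal parameters have on average the volume of boundedly many cubes of side $1/n$. A first consequence is that the spacings are at most of order $1/n$.

**Corollary 2.2.** *Under* (B1)–(B4), $\Delta_{n,j}=O_P(1)$.

## 3. Small spacings

A *family* is a finite list of vectors from $\mathcal U$, with repetitions allowed. Its *rank* is the dimension of its linear span. A family is *$J$-balanced* if every closed half-space with the origin on its boundary contains at least $J$ of its members. It is *strictly $J$-balanced* if the same holds for open half-spaces.

Let $\gamma_j^-$ and $\gamma_j^+$ be the smallest sizes of a $(j+1)$-balanced and of a strictly $(j+1)$-balanced family. Both are finite by (B4).

**Theorem 3.1.** *Suppose that* (B1)–(B4) *hold. For each $j\ge1$ there are $c,C>0$ such that the following hold for $0<x\le1$.*

(a) *$\overline p_j(x)\le Cx^j$. If $\nu$ gives no mass to any hyperplane through the origin, then $\overline p_j(x)=o(x^j)$ as $x\to0$.*

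(b) $cx^{\gamma_j^+-q-1}\le\underline p_j(x)\le\overline p_j(x)\le Cx^{\gamma_j^--q-1}$.

In two cases the exponent can be identified.

**Theorem 3.2.** *Suppose that* (B1)–(B4) *hold, and let $j\ge1$.*

*Part* I: *If $\mathcal U$ is finite, the exponent is*

$$\rho_j=\min\{\text{size}-\text{rank}\}-1,\tag{3.1}$$

*where the minimum is over all $(j+1)$-balanced families.*

*Part* II: *Suppose that $0\notin\mathcal U$, and that the image of $\nu$ under $u\mapsto u/|u|$ has a bounded density and full support on the unit sphere. Then there are $c,C>0$ such that*

$$cx^{2j}\le\underline p_j(x)\le\overline p_j(x)\le Cx^{2j}\log^{q+j}(e/x),\qquad 0<x\le1.\tag{3.2}$$

**Remarks.** (i) By Theorem 3.1(a), generalized quantiles never cluster more than ordinary ones, in order of magnitude. This is an analogue of the estimate of Minami (1996) for eigenvalues of random operators. The proof varies one coordinate at a time, in the spirit of the gap estimates of Beier and Vöcking (2006).

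(ii) The lower bound in (3.2) uses a lemma of Gale (1956): *there are $q+2J-1$ points on the unit sphere of $\mathbb R^q$ such that every open hemisphere contains at least $J$ of them.* The number $q$ cancels in Theorem 3.1(b), which is why the exponent $2j$ does not depend on the dimension.

## 4. Balls, boxes, cubes and ellipsoids

Here $\lambda=\mathrm{Leb}$. For $d\ge2$ let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^d$, and put

$$D_d=\min\sigma\{y:y^{\mathsf T}Hy+\langle v,y\rangle>0\}.$$

The minimum is over all pairs $(H,v)\ne0$ with $H$ symmetric and $\operatorname{tr}H=0$.

**Corollary 4.1.** *Let $\mathbb C$ be one of the classes below. Suppose that the MV-set in $\mathbb C$ with $F$-measure $\alpha$ is unique, and that $f$ is continuous and positive near its boundary.*

(a) *For balls, and for homothets of any convex body with $C^2$ boundary of positive Gauss curvature,* (3.2) *holds with $q=d$.*

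(b) *The exponent is $2dj$ for axis-parallel boxes and $(d+1)j$ for homothets of a simplex. In particular it is $2j$ for intervals.*

(c) *For axis-parallel cubes the exponent is $j+(j+1-d)_+$.*

(d) *For ellipsoids, $d\ge2$, we have $\overline p_j(x)=o(x^j)$ for every $j$. Moreover, with $C_d$ depending only on $d$,*

$$cx^{j/D_d+C_d\sqrt j}\le\underline p_j(x)\le\overline p_j(x)\le Cx^{j/D_d-C_d},\qquad 0<x\le1.$$

*Here $0<D_d<1/2$ and $D_2=1/3$.*

Hence no subsequential limit law of $\Delta_{n,1}$ is exponential for balls, boxes or ellipsoids. Cubes with $d\ge2$ behave differently, since their first exponent is one. The reason is that a single coincidence, a near tie between the ranges of two coordinates, prevents the optimal cube from shrinking when one point is dropped.

## 5. Extensions and open problems

*Unions of intervals.* Tests for multimodality compare MV-sets in unions of different numbers of intervals (Polonik, 1997, Section 5). Parametrize unions of $r$ intervals by their ordered centres and their shares of the total length $s$. Suppose that (B2) holds, that the optimal intervals are disjoint, and that $f$ is continuous and positive near their endpoints. The $2r$ contact vectors span $\mathbb R^{2r-1}$ and satisfy a linear relation with positive coefficients. The proof of Corollary 4.1(b) then gives the exponent $2rj$.

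*Open problems.* We do not prove that $\Delta_{n,j}$ converges in law. We also do not know whether the logarithm in (3.2) can be removed for balls with $d\ge2$, or what the exact exponent is for ellipsoids.

## 6. Proofs

Throughout, $J=j+1$ and $\omega=\nu\otimes\mathrm{Leb}$. Constants $c,C$ may depend on $F,\mathbb C,\alpha,j$, but not on $n,x,r$ or $m$ unless indicated. We begin with three preparations.

*Patches.* By (B4) there are distinct regular points $y_1,\dots,y_a$ and $\eta>0$ with $\max_i\langle u(y_i),e\rangle\ge2\eta$ for every unit vector $e$. Choose small disjoint neighbourhoods $U_i$ of the $y_i$, and then small $\Theta$ and $I$. For any $\theta,\theta'\in\Theta$ there is then an index $i$ such that

$$g(y,\theta')\ge g(y,\theta)+\eta|\theta'-\theta|\qquad\text{for all }y\in U_i.\tag{6.1}$$

By (B3) there is $c_1>0$ such that the sets

$$S_i(\theta,s,L)=\{y\in U_i:s-L/n<g(y,\theta)\le s\}$$

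satisfy $nF(S_i)\ge c_1L$ for $L\le c_1n$, uniformly for $\theta\in\Theta$ and $s$ in a neighbourhood of $I$. Let $\ell\ge\max(1,\eta)$ be a Lipschitz constant of $g(y,\cdot)$ on $\Theta$, valid for all $y$ near $\Sigma$.

*Poissonization.* Let $A$ be the union of the sets $C(\theta,s)$ over $\theta\in\Theta$ and $s$ in a slightly larger interval than $I$. Since $\alpha<1$, we may assume $F(A)<1$. Let $\Pi$ be a Poisson process with intensity $nF$ and law $P^\circ$. Define $N$ and $M$ for $\Pi$ by counting its points.

On $A$, the density of the sample with respect to $\Pi$ is

$$\frac{P\{\mathrm{Poi}(n(1-F(A)))=n-\Pi(A)\}}{P\{\mathrm{Poi}(n)=n\}}.$$

By Stirling's formula, events $\mathcal E$ determined by the points in $A$ satisfy, for large $n$,

$$cP^\circ\big(\mathcal E\cap\{|\Pi(A)-nF(A)|\le4\sqrt n\}\big)\le P(\mathcal E)\le CP^\circ(\mathcal E).\tag{6.2}$$

*Localization.* Put $W_i=\min\{s\in I:M(s)\ge i\}$. By (B3) and (B4), $F(C(\theta_0,s))>\alpha$ for $s>s_0$. Together with (B1) and (B2), this yields a sequence $\varepsilon_n\to0$ with $n\varepsilon_n\to\infty$ and the following property. For each fixed integer $i$, with probability tending to one in both models, $V_{n,k+i}=W_{k+i}$ and the optimal pairs lie within $\varepsilon_n$ of $(\theta_0,s_0)$. We may therefore work with the $W_i$, which are determined by the points in $A$.

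**Proof of Theorem 2.1.** By (6.2) it suffices to treat the Poisson model. Let

$$G(r)=n^{q+1}\int_{\Theta\times I}P^\circ\{(\theta,s)\text{ is }r\text{-good}\}\,d\theta\,ds.$$

Adding or deleting $m$ points turns an $r$-good pair into an $(r+m)$-good pair. We shall add points to isolate a good pair, and then delete points to control the cost of doing so.

Fix an integer $t\ge a$, to be chosen later. Put $h=3r$ and $L=4th^2/c_1$, and suppose first that $L\le c_1n$. Write $S_i=S_i(\theta,s,L)$. Then $\beta_i=nF(S_i)\ge4th^2$.

Let $(\theta,s)$ be $r$-good, and add $h$ points to each $S_i$. With $k_1=k-r+ah$, the new configuration has two properties:

1. $N(\theta,s)\ge k_1$.
2. $N(\theta',s')<k_1$ whenever $s'\le s$ and either $s'\le s-L/n$ or $|\theta'-\theta|\ge L/(\eta n)$.

Indeed, by (6.1) such a set $C(\theta',s')$ misses one of the $S_i$ entirely. Its count is therefore at most $k+r+(a-1)h<k_1$.

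Call a pair with these two properties *isolated*. Two isolated pairs in the same configuration are within $CL/n$ of each other, as is seen by applying property 2 to the pair with the larger $s$. So the isolated pairs have measure at most $C(L/n)^{q+1}$.

Write $(N)_h$ for the falling factorial. The multivariate Mecke formula (Last and Penrose, 2018, Theorem 4.4) gives

$$E^\circ\Big[1_{\mathcal E}(\Pi)\prod_i(\Pi(S_i))_h\Big]=\prod_i\beta_i^h\;P^\circ(\Pi+\Xi\in\mathcal E),$$

where $\Xi$ consists of $h$ independent points from $F(\cdot\mid S_i)$ for each $i$. With $Y_i=\Pi(S_i)/\beta_i$, it follows that

$$P^\circ(r\text{-good})\le E^\circ\Big[\prod_iY_i^h;\ (r+ah)\text{-good and isolated}\Big].\tag{6.3}$$

If all $Y_i\le1+1/h$, the product is at most $e^a$. After integration over $(\theta,s)$, this case contributes at most $CL^{q+1}$ to $G(r)$.

Otherwise let $Y=Y_i>1+1/h$ be the largest of the $Y_i$. Since $2th/\beta_i\le1/(2h)$,

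$$\frac{(\Pi(S_i))_{2th}}{\beta_i^{2th}}\ge\Big(Y-\frac1{2h}\Big)^{2th}\ge\Big(\frac{Y+1}2\Big)^{2th}\ge Y^{th}\ge2^{t-a}Y^{ah}.$$

A second use of the Mecke formula removes these $2th$ points. Hence this case contributes at most $a2^{a-t}P^\circ\{(r+ah+2th)\text{-good}\}$ to (6.3). Altogether,

$$G(r)\le C(tr^2)^{q+1}+a2^{a-t}\,G\big((1+3a+6t)r\big).\tag{6.4}$$

If $L>c_1n$, then (6.4) holds trivially, because $G\le Cn^{q+1}$.

Choose $t$ so that $a2^{a-t}(1+3a+6t)^{2q+2}\le1/2$. The number $D=\sup_rG(r)/r^{2q+2}$ is finite, and (6.4) gives $D\le Ct^{q+1}+D/2$. Thus $D$ is bounded uniformly in $n$ and $k$. □

**Proof of Corollary 2.2.** Let $\theta^*$ be optimal for the index $k$, with $(\theta^*,W_k)$ localized. All pairs with $|\theta-\theta^*|\le1/n$ and $W_k+\ell/n\le s<W_{k+j}$ are $j$-good. Markov's inequality and (2.1) give $P(\Delta_{n,j}>\ell+y)\le C/y+o(1)$. □

We next reduce the problem to a finite-dimensional integral. For fixed $b>0$ define the *shell*

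$$B=B(\theta,s)=\{y:|g(y,\theta)-s|\le b/n\}.$$

To a point $y\in B$ we attach $u=\nabla_\theta g(y,\theta)$ and $z=n(s-g(y,\theta))$.

**Lemma 6.1.** (i) *$nF(B)$ is bounded uniformly on $\Theta\times I$.*

(ii) *If $|t|+\ell|w|<b$ and $\theta+w/n\in\Theta$, then $C(\theta+w/n,s+t/n)$ and $C(\theta,s)$ agree outside $B$.*

(iii) *Let $(\theta,s)\to(\theta_0,s_0)$ as $n\to\infty$. After a part of $B$ of $nF$-measure $o(1)$ is discarded, the image of $nF|_B$ under $(u,z)$ converges weakly to $\omega$ restricted to $|z|\le b$. Uniformly in the remaining $y$ and in bounded $w$,*

$$n\{s-g(y,\theta+w/n)\}=z-\langle u,w\rangle+o(1).$$

**Proof.** Part (ii) is the Lipschitz bound. Near a regular point, use $g(\cdot,\theta)$ as one coordinate. The change of variables formula and the continuity of $\nabla g$ then give (i) and (iii) locally.

Near an irregular point, $B$ is contained in the union of the shells of the finitely many $C^1$ pieces. This proves (i). The irregular points form a compact $\mathcal H^{d-1}$-null set, so the $nF$-mass of $B$ in a small neighbourhood of them is asymptotically as small as we wish. Letting this neighbourhood shrink slowly proves (iii). □

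We also use a consequence of the independence of $\Pi|_B$ and $\Pi|_{B^c}$. For a symmetric set $\mathcal A\subset B^m$,

$$P^\circ\{\Pi(B)=m,\ \Pi|_B\in\mathcal A,\ (\theta,s)\text{ is }m\text{-good for }\Pi|_{B^c}\}\le\frac{(nF)^m(\mathcal A)}{m!}\,P^\circ\{(\theta,s)\text{ is }m\text{-good}\}.\tag{6.5}$$

Let $\mathcal T_m(x)$ be the set of $(u_i,z_i)_{i\le m}$ with $|u_i|\le\ell$ and $|z_i|\le2\ell+3$ such that:

- **(T1)** for some $|w_0|\le1$, $\ \zeta_i:=z_i+x-\langle u_i,w_0\rangle\ge0$ for all $i$;
- **(T2)** for every $|w|\le2$, at least $J$ indices satisfy $z_i\le\langle u_i,w\rangle$.

Let $\mathcal O_m(x)$ be the set of $(u_i,z_i)_{i\le m}$ such that $(u_i)$ is a $J$-balanced family and, for some $|w_0|<1$, $\ 0<\langle u_i,w_0\rangle-z_i<x$ for all $i$.

**Proposition 6.2.** *For $0<x\le1$ and every $m\ge J$ there is $c_m>0$, not depending on $x$, such that*

$$c_m\,x^{-1}\omega^m(\mathcal O_m(x))\le\underline p_j(x),\qquad\overline p_j(x)\le Cx^{-1}\sum_{m\ge J}\frac{C^m}{m!}\,\omega^m(\mathcal T_m(2x)).\tag{6.6}$$

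**Proof.** *Upper bound.* By (6.2) we work with $\Pi$. Take $b=2\ell+3$. Suppose that $W_{k+j}-W_k\le x/n$, and let $(\theta^*,s^*)$ be a localized optimal pair for the index $k+j$. Consider the pairs with

$$|\theta-\theta^*|\le1/n,\qquad s^*-2x/n<s<s^*-x/n.$$

They have measure $cxn^{-q-1}$. Each of them satisfies $M(s)\le k-1$ and $N(\theta^*,s+2x/n)\ge k+j$.

Let $m'=\Pi(B(\theta,s))$. By Lemma 6.1(ii), $(\theta,s)$ is $m'$-good for $\Pi|_{B^c}$. Consider the shell points that lie in $C(\theta^*,s+2x/n)$. Every set $C(\theta+w/n,s)$ with $|w|\le2$ must miss at least $J$ of them. By Lemma 6.1(iii), either one of them was discarded, or they satisfy (T1) and (T2), with $2x$ in place of $x$, up to $o(1)$.

The sets obtained by relaxing the inequalities in (T1) and (T2) by $\delta$ are compact, and they decrease to $\mathcal T_m(2x)$ as $\delta\downarrow0$. Integrate (6.5) over $(\theta,s)$, and apply Theorem 2.1 and the portmanteau theorem. This gives

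$$cx\,\overline p_j(x)\le\sum_{m'}\frac{C(m')^{2q+2}}{m'!}\sum_{m\le m'}\binom{m'}mC^{m'-m}\,\omega^m(\mathcal T_m(2x)).$$

The passage to the limit under the sum is justified by Lemma 6.1(i). Summation over $m'$ gives the upper bound in (6.6).

*Lower bound.* Put $R=(\ell+1)/\eta$ and $b=\ell R+2$. We first find pairs that are almost optimal outside their shell, and then prescribe the points in the shell.

Let $k'-k$ be a fixed integer, and let $(\theta^*,s^*)$ be a localized optimal pair for $k'$. The pairs with $|\theta-\theta^*|<1/n$ and $s^*-1/n<s<s^*$ have measure $c_0n^{-q-1}$. For each of them, the configuration $\Pi|_{B^c}$ satisfies

$$k'-\Pi(B)\le N(\theta,s)\le M(s)\le k'.$$

Apply (6.5) and Theorem 2.1 with the index $k'$. The expected measure of those pairs for which $\Pi(B)>K$ is at most

$$n^{-q-1}\sum_{i>K}C^ii^{2q+2}/i!.$$

Choose $K$, independently of $k'$, so that the sum is at most $c_0/4$. Now set

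$$h=K+m+1,\qquad k'=k+j-m-ah.$$

Let $\mathcal E_{\theta,s}$ be the event that $\Pi|_{B^c}$ satisfies $k'-K\le N(\theta,s)\le M(s)\le k'$ and $|\Pi(A\setminus B)-nF(A)|\le3\sqrt n$. By Chebyshev's inequality, $|\Pi(A)-nF(A)|\le2\sqrt n$ with probability at least $3/4$. Hence, for large $n$,

$$n^{q+1}\int P^\circ(\mathcal E_{\theta,s})\,d\theta\,ds\ge c_0/3,\tag{6.7}$$

where the integral is over the $2\varepsilon_n$-neighbourhood of $(\theta_0,s_0)$.

On $\mathcal E_{\theta,s}$, let $N_0$ be the number of points of $\Pi|_{B^c}$ in $C(\theta,s)$. Call $(\theta,s)$ *planted* if $\mathcal E_{\theta,s}$ holds and $\Pi|_B$ consists exactly of the following points:

1. $h$ points with $\ell<z<\ell+1$ in each $U_i$, and $k'-N_0$ further such points in $U_1$.
2. $m$ points that all lie in $C(\theta+w_0/n,s+x/n)$ for some $|w_0|<1$, and of which every set $C(\theta+w/n,s)$ with $|w|\le R$ misses at least $J$.

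For a member of $\mathcal O_m(x)$ and any $w$, at least $J$ indices have $\langle u_i,w-w_0\rangle\ge0$, and hence $z_i<\langle u_i,w\rangle$. Also $z_i+x>\langle u_i,w_0\rangle$ for all $i$. For $|w|\le R$, these strict inequalities persist under small perturbations of $(u,z)$.

The number of prescribed points is bounded and $nF(B)\le C$. So Lemma 6.1(iii) and the portmanteau theorem show that, given $\Pi|_{B^c}\in\mathcal E_{\theta,s}$, the pair is planted with probability at least $c_m\omega^m(\mathcal O_m(x))-o(1)$. This holds uniformly over the region in (6.7).

A planted pair satisfies

$$N(\theta+w_0/n,s+x/n)=k+j,\qquad N(\theta,s)\ge k+j-m.$$

If $|\theta'-\theta|\le R/n$, then $N(\theta',s)\le k+j-J=k-1$. If $|\theta'-\theta|>R/n$, then by (6.1) the set $C(\theta',s)$ misses at least $h$ prescribed points, so

$$N(\theta',s)\le k'+(k+j-N_0)-h\le k+j-m-1.\tag{6.8}$$

Since $m\ge J$, we get $M(s)\le k-1$. Therefore $s<W_k\le W_{k+j}\le s+x/n$.

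If $(\theta',s')$ is another planted pair with $s'\le s$, then $N(\theta',s)\ge k+j-m$, and (6.8) forces $|\theta'-\theta|\le R/n$. Moreover, the $s$-coordinates of all planted pairs lie in $[W_k-x/n,W_k)$. The planted pairs thus have measure at most $Cxn^{-q-1}$.

They exist only if $W_{k+j}-W_k\le x/n$ and $|\Pi(A)-nF(A)|\le4\sqrt n$. Comparing their expected measure with (6.7), and using (6.2), proves the lower bound. □

It remains to estimate the measures in (6.6). For upper bounds we may assume that $x$ is small.

**Proof of Theorem 3.1(b) and Theorem 3.2, Part I.** *Lower bounds.* Fix a $J$-balanced family of size $m$ and rank $r$, and choose $r$ independent members. Their coordinates $z_i=\langle u_i,w_0\rangle-x/2$ fill a set of measure at least $c$ as $w_0$ varies. Given these coordinates and a corresponding $w_0$, each remaining $z_i$ may range over an interval of length $x$. So the $z$-section of $\mathcal O_m(x)$ has measure at least $cx^{m-r}$.

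If $\mathcal U$ is finite, its points are atoms of $\nu$, and (6.6) gives $\underline p_j(x)\ge cx^{\rho_j}$. In general, a strictly balanced family has rank $q$ and remains strictly balanced under small perturbations. The estimate is then uniform on a set of positive $\nu^m$-measure. This gives $\underline p_j(x)\ge cx^{\gamma_j^+-q-1}$.

*Upper bounds.* By compactness of $\mathcal U$ there is $\kappa>0$ with the following property. For every family of size less than $\gamma_j^-$, some unit vector $e$ satisfies $\langle u_i,e\rangle\le-\kappa$ for all but at most $J-1$ members. If $\mathcal U$ is finite, one $\kappa$ serves for all families that are not $J$-balanced, because $\mathcal U$ has only finitely many subsets.

Put $K=1+2\ell/\kappa$. For a point of $\mathcal T_m(x)$ with all $u_i\in\mathcal U$, let $S=\{i:\zeta_i\le Kx\}$. Suppose that such a vector $e$ exists for $(u_i)_{i\in S}$, and take $w=w_0+2xe/\kappa$. The inequality in (T2) becomes

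$$\zeta_i\le x+2x\langle u_i,e\rangle/\kappa.$$

It fails for $i\notin S$, and it fails whenever $\langle u_i,e\rangle\le-\kappa$. This contradicts (T2).

Hence $|S|\ge\gamma_j^-$. If $\mathcal U$ is finite, $(u_i)_{i\in S}$ is even $J$-balanced, and it remains so when all multiplicities are truncated at $J$.

For $S'\subset S$, the vector $(z_i)_{i\in S'}$ lies within $Cx$ of the set $\{(\langle u_i,w\rangle)_{i\in S'}:|w|\le1\}$. For $S'$ of bounded size, this neighbourhood has volume at most $Cx^{|S'|-r}$, where $r\le q$ is the rank of $(u_i)_{i\in S'}$. Summing over the choices of $S'$ gives

$$\omega^m(\mathcal T_m(x))\le C^mx^{\gamma_j^--q},$$

and $\omega^m(\mathcal T_m(x))\le C^mx^{\rho_j+1}$ if $\mathcal U$ is finite. Now apply (6.6). □

**Proof of Theorem 3.1(a).** Fix $u_1,\dots,u_m$. For $T\subset\{1,\dots,m\}$ with $|T|<J$, let

$$\varphi_T(z)=\max_{|w|\le2}\ \min_{i\notin T}\,(z_i-\langle u_i,w\rangle).$$

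On $\mathcal T_m(x)$ we have $-x\le\varphi_T\le0$. The function $\varphi_T$ is Lipschitz and non-decreasing, and it does not depend on the coordinates in $T$. Adding a constant to all coordinates adds that constant to $\varphi_T$, so its partial derivatives sum to one almost everywhere.

For almost every $z$ we can therefore choose distinct $i_1,\dots,i_J$ such that

$$\partial_{i_l}\varphi_{T_l}(z)\ge1/m,\qquad T_l=\{i_1,\dots,i_{l-1}\}.$$

Fix such a sequence, and integrate over $z_{i_1},z_{i_2},\dots$ in this order. By monotonicity, the conditions $-x\le\varphi_{T_l}\le0$ and $\partial_{i_l}\varphi_{T_l}\ge1/m$ confine $z_{i_l}$ to a set of measure at most $mx$. The later conditions do not involve $z_{i_l}$. Thus every $z$-section of $\mathcal T_m(x)$ has measure at most $C^mx^J$, and (6.6) gives the first claim.

Suppose now that $\nu$ charges no hyperplane through the origin. For $\nu^m$-almost every $(u_i)$, any $q$ or fewer of the vectors are linearly independent. A $J$-balanced subfamily then has rank $q$ and size at least $q+2J-1$. To see the latter, take the hyperplane spanned by $q-1$ of its members, choose the side containing fewer of the others, and tilt the hyperplane so that these $q-1$ members fall strictly on the opposite side.

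The preceding proof, applied to the finite set $\{u_1,\dots,u_m\}$, shows that the $z$-section has measure $O(x^{2J-1})=o(x^J)$. Dominated convergence in $u$ and $m$ gives the second claim. □

For Part II of Theorem 3.2 we must also control almost degenerate families.

**Lemma 6.3.** *Let $\pi_q^m(x)$ be the Lebesgue measure of the set of $(u_i,\zeta_i)_{i\le m}$, with $u_i\in\mathbb R^q$, $|u_i|\le1$ and $0\le\zeta_i\le1$, for which*

$$\#\{i:\zeta_i\le x+\langle u_i,w\rangle\}\ge J\qquad\text{for all }|w|\le1.\tag{6.9}$$

*Then $\pi_q^m(x)\le C^mx^{q+2J-1}\log^{q+J-1}(e/x)$ for $0<x\le1$, with $C$ depending only on $q$ and $J$.*

**Proof.** We use induction on $q$ and may assume $x\le1/6$.

Let $q=1$. The sets $\{w:\zeta_i\le x+u_iw\}$ are half-lines that cover $[-1,1]$ at least $J$ times. For $l=1,\dots,J$, pair the $l$th largest right half-line with the $(J+1-l)$th largest left half-line, treating a missing one as empty. Each pair covers $[-1,1]$, since an uncovered point would lie in at most $J-1$ half-lines.

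One member $(u,\zeta)$ of a pair covers $0$, so $\zeta\le x$. Either $|u|\le2x$, or this member fails to cover the point $-2x/u$. In the second case the other member has $\zeta'\le3x/|u|$. Each of the $J$ disjoint pairs therefore contributes a factor at most $Cx^2\log(e/x)$.

Let $q\ge2$. Taking $w=0$ shows that at least $J$ indices have $\zeta_i\le x$. If $|u_i|\le\zeta_i+4x$ for all $i$, these indices also have $|u_i|\le5x$. Such configurations have measure at most $C^mx^{(q+1)J}$, and $(q+1)J\ge q+2J-1$.

Otherwise relabel so that the index $1$ maximizes $|u_i|/(\zeta_i+4x)$. The maximum exceeds one. Put $w_1=-2xu_1/|u_1|^2$. Then $|w_1|\le1/2$, and

$$|\langle u_i,w_1\rangle|\le2x\,\frac{\zeta_i+4x}{\zeta_1+4x}\le\frac{\zeta_i}2+2x.$$

Apply (6.9) to $w=w_1+w'/2$, where $w'\perp u_1$ and $|w'|\le1$. The index $1$ is not counted, and every counted index satisfies $\zeta_i\le6x+\langle u_i,w'\rangle$. So the other $m-1$ points, with their vectors projected onto $u_1^\perp$, satisfy (6.9) in dimension $q-1$ with $6x$ in place of $x$.

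In addition, either $\zeta_1\le x$, or some $i\ne1$ has $\zeta_i\le x$ and hence $|u_i|\le5x/\zeta_1$. In the second case, the component of this $u_i$ along $u_1$ is confined to an interval of length $10x/\zeta_1$. Fubini's theorem gives

$$\pi_q^m(x)\le C^m\Big\{x^{(q+1)J}+\Big(x+\int_x^1\frac x{\zeta_1}\,d\zeta_1\Big)\pi_{q-1}^{m-1}(6x)\Big\},$$

which completes the induction. □

**Proof of Theorem 3.2, Part II.** All directions occur in $\mathcal U$, so Gale's lemma gives $\gamma_j^+\le q+2j+1$. The lower bound follows from Theorem 3.1(b).

For the upper bound, take an $x$-net of the unit ball with at most $Cx^{-q}$ points. Given a point of $\mathcal T_m(x)$, let $w_1$ be a net point within $x$ of $w_0$, and put

$$\zeta_i'=z_i+(1+\ell)x-\langle u_i,w_1\rangle.$$

These numbers are non-negative and bounded. By (T2), the pairs $(u_i,\zeta_i')$ satisfy (6.9) with $(1+\ell)x$ in place of $x$.

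Multiply the pairs by independent factors that are uniform on $[c,2c]$, with $c$ small. They now lie in the range of Lemma 6.3 and satisfy (6.9) with $x$. By the assumption on $\nu$, their joint measure has a Lebesgue density bounded by $C^m$. Therefore

$$\omega^m(\mathcal T_m(x))\le C^mx^{-q}\pi_q^m(x)\le C^mx^{2j+1}\log^{q+j}(e/x),$$

and (6.6) gives (3.2). □

**Proof of Corollary 4.1.** All the classes consist of convex sets, so (B1) holds (Ranga Rao, 1962). Members with bounded volume and $F$-measure at least $\alpha/2$ have their parameters in a compact set, because very small, distant or elongated members have small $F$-measure. Continuity and uniqueness then give (B2). Condition (B3) is clear, and (B4) follows from the descriptions of the contact vectors below.

(a) For homothets, the contact vectors are positive multiples of the inner normals. Positive curvature makes the Gauss map a $C^1$ diffeomorphism, so Theorem 3.2, Part II, applies.

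(b) Parametrize a box by its centre and its logarithmic side ratios, so that $q=2d-1$. Let $r_i$ be the half-sides of the optimal box. Up to a common factor, the $2d$ facets give the linear functionals

$$(v,t)\mapsto\pm v_i/r_i+t_i,\qquad v,t\in\mathbb R^d,\quad \textstyle\sum_it_i=0.$$

They sum to zero and vanish simultaneously only at the origin.

For boxes, and likewise for homothets of a simplex, $\mathcal U$ therefore consists of $q+1$ spanning vectors with a positive linear relation. Each of them is the only point of $\mathcal U$ in some closed half-space through the origin. So a family is $J$-balanced exactly when it contains each vector at least $J$ times. Formula (3.1) gives $\rho_j=(q+1)j$.

(c) Up to scaling, $\mathcal U=\{\pm e_1,\dots,\pm e_d\}$. A family with $a_i$ copies of $e_i$ and $b_i$ copies of $-e_i$ is $J$-balanced exactly when $\sum_i\min(a_i,b_i)\ge J$. The minimum of size minus rank is $2J-\min(J,d)$. Now apply (3.1).

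(d) After an affine map, the optimal ellipsoid is the unit ball. The functions $y\mapsto\langle u(y),w\rangle$ on the sphere are then exactly the polynomials $p$ in the definition of $D_d$. They have $\sigma$-mean zero, and their zero sets are $\sigma$-null when $w\ne0$. This gives (B4). By compactness, the minimum $D_d$ is attained and positive. Theorem 3.1(a) gives $\overline p_j(x)=o(x^j)$.

Take any $m$ points on the sphere, and rotate a minimizing polynomial at random. On average it is non-negative at $mD_d$ of the points. Hence $\gamma_j^-\ge J/D_d$.

Conversely, the sets $\{p>0\}$ form a VC class. The standard bound for its empirical process (van der Vaart and Wellner, 1996, Section 2.14) provides $m$ points of which every such set with $p\ne0$ contains at least $mD_d-C_d\sqrt m$. Hence $\gamma_j^+\le J/D_d+C_d\sqrt J$, after enlarging $C_d$. Theorem 3.1(b) gives the stated bounds.

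Finally, on the sphere $(y_1+1)(y_1-1/d)$ is one of the polynomials $p$. Thus $D_d\le\sigma\{y_1>1/d\}<1/2$, and the middle term equals $1/3$ when $d=2$. On the circle, every $p$ sums to zero over the vertices of each inscribed equilateral triangle. If $p\ne0$, almost every such triangle therefore has a vertex at which $p>0$. This gives $D_2\ge1/3$. □

## References

Beier, R., Vöcking, B., 2006. Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35, 855–881.

Berthet, P., Einmahl, J.H.J., 2022. Cube root weak convergence of empirical estimators of a density level set. Ann. Statist. 50, 1423–1446.

Davies, P.L., 1992. The asymptotics of Rousseeuw's minimum volume ellipsoid estimator. Ann. Statist. 20, 1828–1843.

Deheuvels, P., Einmahl, J.H.J., Mason, D.M., Ruymgaart, F.H., 1988. The almost sure behavior of maximal and minimal multivariate $k_n$-spacings. J. Multivariate Anal. 24, 155–176.

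Einmahl, J.H.J., Mason, D.M., 1992. Generalized quantile processes. Ann. Statist. 20, 1062–1078.

Gale, D., 1956. Neighboring vertices on a convex polyhedron. In: Kuhn, H.W., Tucker, A.W. (eds.), Linear Inequalities and Related Systems. Princeton Univ. Press, Princeton, NJ, pp. 255–263.

Grübel, R., 1988. The length of the shorth. Ann. Statist. 16, 619–628.

Kim, J., Pollard, D., 1990. Cube root asymptotics. Ann. Statist. 18, 191–219.

Last, G., Penrose, M., 2018. Lectures on the Poisson Process. Cambridge Univ. Press, Cambridge.

Minami, N., 1996. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. Comm. Math. Phys. 177, 709–725.

Nagaraja, H.N., Bharath, K., Zhang, F., 2015. Spacings around an order statistic. Ann. Inst. Statist. Math. 67, 515–540.

Polonik, W., 1997. Minimum volume sets and generalized quantile processes. Stochastic Process. Appl. 69, 1–24.

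Pyke, R., 1965. Spacings. J. Roy. Statist. Soc. Ser. B 27, 395–449.

Ranga Rao, R., 1962. Relations between weak and uniform convergence of measures with applications. Ann. Math. Statist. 33, 659–680.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.
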